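\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\newcommand{\rsf}{{\mathsf r}}
\newcommand{\Bsf}{{\mathsf B}}
\newcommand{\Hsf}{{\mathsf H}}
\newcommand{\Ksf}{{\mathsf K}}
\newcommand{\Msf}{{\mathsf M}}
\newcommand{\Nsf}{{\mathsf N}}
\newcommand{\Rsf}{{\mathsf R}}
\newcommand{\Cc}{{\mathcal C}}
\newcommand{\Gc}{{\mathcal G}}
\newcommand{\Jc}{{\mathcal J}}
\newcommand{\Tc}{{\mathcal T}}
\newcommand{\Uc}{{\mathcal U}}
\newcommand{\Wc}{{\mathcal W}}

\begin{document}

\title{Caching in Combination Networks with Two Relays per User: A Short Proof of the SRDS Bound by Rotating a Star}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a combination network, a server with $\Nsf$ files reaches $\Ksf=\binom{\Hsf}{\rsf}$ users through $\Hsf$ relays, and each user caches $\Msf$ files. For $\rsf=2$ and integer $t=\Ksf\Msf/\Nsf$, Wan, Ji, Piantanida and Tuninetti obtained a closed-form upper bound on the max link-load under uncoded placement from their Separate Relay Decoding delivery Scheme (SRDS). This paper gives a short, self-contained proof of that bound, for the same range of parameters. Users are regarded as pairs of relays. Any one graph with $t$ edges on the relays defines a caching scheme, whose multicast messages arise by rotating a star of the graph. The load of this scheme is read off the vertex degrees, and its mean over all graphs is the SRDS bound. Taking the best graph gives a bound that is never larger and is sometimes strictly smaller.
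\end{abstract}

\section{Introduction}
\label{sec:intro}
{\it Coded caching} uses memory at the users to make one transmission useful to many of them. Caches are filled during a {\it placement phase}, before the demands are known, and the demands are served during a {\it delivery phase}. A placement that only copies bits of the files is called {\it uncoded}. The basic centralized scheme, called cMAN below, was designed by Maddah-Ali and Niesen~\cite{man} for a single shared link.

In a {\it combination network}~\cite{ji} there is one user for each set of $\rsf$ out of $\Hsf$ relays, and the user hears only those relays. The schemes in~\cite{ji,uncoded} keep the multicast messages of the shared-link model and carry them across this network. Those in~\cite{tang,zewail} treat each relay as a shared link of its own. Wan, Ji, Piantanida and Tuninetti~\cite{srds} instead keep the cMAN placement but let the topology determine the messages. Their scheme is SRDS, and their main theorem~\cite[Thm.~1]{srds} gives its load for $\rsf=2$. Later work adapted the placement to the topology as well~\cite{asym1,asym2,yan,cheng}.

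The argument of~\cite{srds} sorts the missing bits into strings, each indexed by a relay, a user and a set of users, and halves a subfile whenever two relays suit it equally well. Strings are then added together. A count in two cases shows that the strings in each sum have the same length. I know of no other proof.
{\it The proof given here needs no such strings, no halving and no comparison of lengths: every message is the sum of equal-size subfiles along one cyclic shift.}

\paragraph*{\textbf{Contributions and Paper Organization}}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:scheme} builds, for $\rsf=2$, one scheme from each graph on the relays, and states the bound of~\cite{srds} as the mean load of these schemes. The whole proof consists of Section~\ref{sub:general} and Appendix~\ref{app:thm}, and uses no outside result. Section~\ref{sec:extensions} is not needed for the bound. It shows that the construction also recovers the load of SRDS itself, and that a good choice of graph can lower the load.

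Several ingredients are borrowed. Sending a subfile through the relay at which more users know it is the rule of~\cite{srds}. Dividing the files among all permutations is a standard way to symmetrize a caching scheme~\cite[Prop.~3.1]{tian}, and relabelings of the relays are used in~\cite{yan} to balance the links. Letting only some sets of users share a subfile is done in~\cite{asym1,asym2,yan}. The contribution here is to form the messages from cosets of a cycle, which makes the analysis possible one graph at a time.

\section{System Model and Known Results}
\label{sec:model}
The notation follows~\cite{srds}. In particular, $[a:b]=\{a,\ldots,b\}$, $[n]=[1:n]$, $\oplus$ is bit-wise XOR, and $\binom{x}{y}=0$ unless $0\le y\le x$.

\subsection{System Model}
Throughout, $\rsf=2$ and $\Hsf\ge2$. A server holds files $F_1,\ldots,F_\Nsf$ of $\Bsf$ bits each, and has a separate error-free link to each relay $h\in[\Hsf]$. The {\it users} are the $\Ksf=\binom{\Hsf}{2}$ two-element subsets $k$ of $[\Hsf]$. User $k$ has a separate error-free link from each relay $h\in k$, and $\Uc_h=\{k:h\in k\}$ is the set of users of relay $h$. Thus {\it a set of users is the edge set of a graph on $[\Hsf]$}.

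Each user first stores at most $\Msf\Bsf$ bits; the relays store nothing. User $k$ then asks for a file $F_{d_k}$, and the demands are announced to all nodes. The server transmits to the relays and the relays transmit to their users, after which every user must be able to decode its file. The {\it max link-load} is the largest number of bits on a link, over all links and all demands, divided by $\Bsf$. Its optimal value under uncoded placement, as $\Bsf\to\infty$, is $\Rsf^\star_{\mathrm u}$. Since $\Bsf$ is large, it is taken to be a multiple of the number of subfiles. The number $t=\Ksf\Msf/\Nsf$ is always an integer in $[0:\Ksf]$.

\subsection{The cMAN Placement and SRDS}
\label{sub:srds}
This subsection is used only in Section~\ref{sub:recover} and its proof. In the cMAN placement, $F_i$ consists of equal subfiles $F_{i,\Wc}$, one for each set $\Wc$ of $t$ users, and $F_{i,\Wc}$ is stored by the users in $\Wc$. For $k\notin\Wc$, SRDS assigns $F_{d_k,\Wc}$ to the relay $h\in k$ with the larger value of $|\Wc\cap\Uc_h|$, or half to each relay in a tie. The bits assigned to $h$ are appended to a string $\Tc^h_{k,\Wc\cap\Uc_h}$. For each $\Jc\subseteq\Uc_h$, the sum
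\begin{equation}
\bigoplus_{k\in\Jc}\Tc^h_{k,\Jc\setminus\{k\}}
\label{eq:srdsmsg}
\end{equation}
travels through relay $h$ to the users in $\Jc$. Should its terms differ in length, a {\it bit-borrowing} step is applied first.

\section{An Achievable Scheme from One Graph}
\label{sec:scheme}
Fix a graph $\Gc$ on $[\Hsf]$ with $t$ edges, and write $\deg(x)$ for the degree of $x$ in $\Gc$. A {\it non-edge} is a pair $e\notin\Gc$. A permutation $\pi$ of $[\Hsf]$ maps a pair $e$ to a pair $\pi(e)$, and maps $\Gc$ to a graph $\pi(\Gc)$. Products are read as $(\pi\sigma)(x)=\pi(\sigma(x))$. An example shows the idea.

\subsection{Example for $\Hsf=4$}
\label{sub:example}
Let $t=2$ and $\Gc=\{12,13\}$, where $xy$ stands for $\{x,y\}$. Cut each file into $24$ subfiles $F_{i,\pi}$, with $\pi$ written as the word $\pi(1)\pi(2)\pi(3)\pi(4)$. The two users in $\pi(\Gc)$ store $F_{i,\pi}$.

Take the non-edge $14$. With the edges $12$ and $13$ it forms a star centered at $1$. Rotating the three leaves gives the permutations $1234$, $1342$ and $1423$. Their subfiles are stored by $\{12,13\}$, $\{13,14\}$ and $\{14,12\}$, respectively. The message
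\[
F_{d_{14},1234}\oplus F_{d_{12},1342}\oplus F_{d_{13},1423},
\]
sent through relay $1$, therefore serves users $14$, $12$ and $13$ at once.

For each relay $h$, the six permutations with $\pi(1)=h$ form two such triples. Each of the other three non-edges lies in a star with two leaves, and costs three messages per relay. Every relay thus receives $2+3\cdot3=11$ messages, for a load of $11/24$.

\subsection{General Scheme}
\label{sub:general}

\paragraph*{Step~1 [Placement]}
Cut each file $F_i$ into $\Hsf!$ equal subfiles $F_{i,\pi}$, one for each permutation $\pi$ of $[\Hsf]$. User $k$ stores $F_{i,\pi}$, for all $i$, if and only if $\pi^{-1}(k)\in\Gc$. As $\pi$ varies, $\pi^{-1}(k)$ equals each of the $\Ksf$ pairs equally often. So each user stores a fraction $t/\Ksf=\Msf/\Nsf$ of each file. What remains is to deliver $F_{d_{\pi(e)},\pi}$ to user $\pi(e)$, for every non-edge $e$ and every $\pi$.

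\paragraph*{Step~2 [Message Generation]}
Treat each non-edge $e=\{u,v\}$ separately. Name its ends so that $\deg(u)\ge\deg(v)$; in a tie, either choice will do. Put $g=1+\deg(u)$. Let $\sigma$ be a single cycle through $v$ and the $g-1$ neighbors of $u$, fixing all other vertices. Then
\begin{equation}
\sigma(u)=u,\qquad \sigma^j(e)\in\Gc\quad\text{for }0<j<g,
\label{eq:rotate}
\end{equation}
because each such $\sigma^j(v)$ is a neighbor of $u$. Since $\sigma$ has order $g$, the permutations fall into disjoint cosets $\Cc=\{\pi,\pi\sigma,\ldots,\pi\sigma^{g-1}\}$ of size $g$. For each coset, form
\begin{equation}
W_{e,\Cc}:=\bigoplus_{\pi\in\Cc}F_{d_{\pi(e)},\pi}.
\label{eq:msg}
\end{equation}

\paragraph*{Step~3 [Message Delivery]}
By~\eqref{eq:rotate}, all $\pi\in\Cc$ map $u$ to the same relay $h$, so all the users $\pi(e)$ belong to $\Uc_h$. The server sends $W_{e,\Cc}$ to $h$, which passes it on to these users. If $\rho\ne\pi$ are in $\Cc$, then $\rho^{-1}\pi=\sigma^j$ for some $0<j<g$, and hence
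\[
\rho^{-1}\big(\pi(e)\big)=\sigma^j(e)\in\Gc .
\]
By Step~1, user $\pi(e)$ stores every term of~\eqref{eq:msg} other than $F_{d_{\pi(e)},\pi}$, and so decodes that term. All demands are met.

\subsection{Achievable Max Link-Load}
Define
\begin{equation}
\Rsf(\Gc):=\frac1\Hsf\sum_{\{u,v\}\notin\Gc}\frac{1}{1+\max\{\deg(u),\deg(v)\}} .
\label{eq:RG}
\end{equation}
Appendix~\ref{app:thm} checks that this is the load of the scheme and computes its mean. The outcome is the following theorem, in which $\Rsf^\star_{\mathrm u}\le\Rsf_{\mathrm{SRDS}}$ is the statement of~\cite[Thm.~1]{srds}.

\begin{thm}
\label{thm:main}
Let $\rsf=2$, $\Hsf\ge2$ and $t=\Ksf\Msf/\Nsf\in[0:\Ksf]$. With $\Gc$ ranging over the $\binom{\Ksf}{t}$ graphs on $[\Hsf]$ that have $t$ edges,
\begin{equation}
\Rsf^\star_{\mathrm u}\le\min_\Gc\Rsf(\Gc)\le\frac{1}{\binom{\Ksf}{t}}\sum_\Gc\Rsf(\Gc)=\Rsf_{\mathrm{SRDS}},
\label{eq:main}
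\end{equation}
where $\Rsf_{\mathrm{SRDS}}:=\Ksf X_{\Ksf,\Hsf}\big/\big(\Hsf\binom{\Ksf}{t}\big)$ and
\begin{multline}
X_{\Ksf,\Hsf}:=\sum_{b_1=0}^{\min\{t,\Hsf-2\}}\Bigg[\frac{1}{b_1+1}\binom{\Hsf-2}{b_1}^{2}\binom{\binom{\Hsf-2}{2}}{t-2b_1}\\
+\sum_{b_2=0}^{b_1-1}\frac{2}{b_1+1}\binom{\Hsf-2}{b_1}\binom{\Hsf-2}{b_2}\binom{\binom{\Hsf-2}{2}}{t-b_1-b_2}\Bigg].
\label{eq:X}
\end{multline}
\end{thm}

\subsection{Numerical Check}
For $\Hsf=4$ and $t=2$, twelve of the fifteen graphs consist of two adjacent edges and have $\Rsf(\Gc)=11/24$. The other three consist of two disjoint edges and have $\Rsf(\Gc)=1/2$. The mean is $7/15$, the value found in~\cite[Sec.~III-A]{srds}. The minimum, $11/24$, is smaller.

\section{Extensions}
\label{sec:extensions}

\subsection{Recovering SRDS}
\label{sub:recover}
Theorem~\ref{thm:main} needs only the best graph. Using all graphs together restores the cMAN placement and gives back SRDS. Appendix~\ref{app:prop} proves the following statement of~\cite{srds} in this way, again without computing the length of any string.

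\begin{prop}
\label{prop:srds}
Under the assumptions of Theorem~\ref{thm:main}, the terms of each sum~\eqref{eq:srdsmsg} have equal lengths. SRDS therefore borrows no bits, and its max link-load is $\Rsf_{\mathrm{SRDS}}$.
\end{prop}

\subsection{Choosing the Graph}
For every $\Hsf\ge4$, the second inequality in~\eqref{eq:main} is strict at $t=\Ksf-\Hsf+1$. There are then $\Hsf-1$ non-edges. An end of a non-edge has degree at most $\Hsf-2$, so each non-edge contributes at least $1/(\Hsf(\Hsf-1))$ to~\eqref{eq:RG}, and $\Rsf(\Gc)\ge1/\Hsf$. Equality holds when the non-edges form a star. It fails when they form a path, since both ends of an inner pair of the path have degree $\Hsf-3$. Hence
\[
\min_\Gc\Rsf(\Gc)=1/\Hsf<\Rsf_{\mathrm{SRDS}}.
\]
The load $1/\Hsf$ at this cache size is already known to be achievable and optimal; see~\cite[Thm.~2]{asym1} and~\cite[Thm.~5]{yan}. For $\rsf=2$, that load and the SRDS bound thus both come from~\eqref{eq:RG}.

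\section{Conclusions}
For $\rsf=2$ and integer $t$, the SRDS bound is the mean of the loads~\eqref{eq:RG}, and each of these loads is achieved by the single message rule~\eqref{eq:msg}. The scheme uses $\Hsf!$ subfiles, against at most $2\binom{\Ksf}{t}$ in~\cite{srds}. This is more when $t$ is close to $0$ or $\Ksf$ and $\Hsf$ is large, but it does not affect $\Rsf^\star_{\mathrm u}$. Like the theorem it reproves, this paper gives no formula for $\rsf>2$.

\appendices

\section{Proof of Theorem~\ref{thm:main}}
\label{app:thm}
Fix a non-edge $e=\{u,v\}$ as in Step~2, and a relay $h$. The $(\Hsf-1)!$ permutations with $\pi(u)=h$ form $(\Hsf-1)!/g$ cosets, and each coset gives a message of $\Bsf/\Hsf!$ bits. So $e$ adds $1/(\Hsf g)$ to the load from the server to $h$. Summing over $e$ gives $\Rsf(\Gc)$. Relays only pass messages on, so no other link carries more. Hence $\Rsf^\star_{\mathrm u}\le\Rsf(\Gc)$ for every $\Gc$, and a minimum is at most a mean.

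It remains to evaluate the mean. Besides a given pair $\{u,v\}$, there are $\Hsf-2$ pairs containing $u$, $\Hsf-2$ containing $v$, and $\binom{\Hsf-2}{2}$ containing neither. Choose $b_1$, $b_2$ and $t-b_1-b_2$ edges of these three kinds. Summing~\eqref{eq:RG} first over the graphs that omit $\{u,v\}$, and then over the $\Ksf$ pairs, gives
\[
\sum_\Gc\Rsf(\Gc)=\frac{\Ksf}{\Hsf}\sum_{b_1,b_2\ge0}
\frac{\binom{\Hsf-2}{b_1}\binom{\Hsf-2}{b_2}\binom{\binom{\Hsf-2}{2}}{t-b_1-b_2}}{1+\max\{b_1,b_2\}} .
\]
The summand is symmetric in $b_1,b_2$ and vanishes if either exceeds $\min\{t,\Hsf-2\}$. The last sum is therefore~\eqref{eq:X}. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:srds}}
\label{app:prop}
Divide every file into equal shares, one for each graph $\Gc$ with $t$ edges. Run the scheme of $\Gc$ on its share, breaking ties in Step~2 by $u<v$. By Theorem~\ref{thm:main} and its proof, every link from the server has load exactly $\Rsf_{\mathrm{SRDS}}$, and no other link has more. We identify this combined scheme with SRDS.

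The piece indexed by $(\Gc,\pi)$ is stored by the set $\Wc=\pi(\Gc)$. Each $\Wc$ thus receives one piece for every $\pi$, namely the one with $\Gc=\pi^{-1}(\Wc)$. These $\Hsf!$ pieces of $F_i$ make up the cMAN subfile $F_{i,\Wc}$.

Let $k\notin\Wc$. Since $\deg(x)=|\Wc\cap\Uc_{\pi(x)}|$, each piece of $F_{d_k,\Wc}$ goes through the relay that SRDS prescribes. In a tie it goes through the relay $h\in k$ with the smaller $\pi^{-1}(h)$, so each of the two relays gets half of the pieces. Take these as the two halves in SRDS.

Finally, let $W_{e,\Cc}$ go through relay $h$, and put $\Jc=\{\pi(e):\pi\in\Cc\}$. For each $\pi\in\Cc$, the definition of $\sigma$ gives
\[
\pi(\Gc)\cap\Uc_h=\big\{\pi\sigma^j(e):0<j<g\big\}=\Jc\setminus\{\pi(e)\}.
\]
So $W_{e,\Cc}$ contains exactly one piece of each string $\Tc^h_{k,\Jc\setminus\{k\}}$, $k\in\Jc$, and nothing else. Each piece demanded by $k$ is delivered to $k$ in exactly one message. These strings therefore have equal lengths. Up to the order of bits within the strings, concatenating the messages with the same $h$ and $\Jc$ gives~\eqref{eq:srdsmsg}. \hfill$\blacksquare$

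\end{document}
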